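# Locating Outliers in Large Matrices Without Learning the Subspace

Claude

*Autonomous unpublished manuscript*

*Abstract*—We determine, up to logarithmic factors, how many adaptive linear measurements are needed to locate $k$ outliers among the $n$ columns of a slightly noisy, incoherent, rank-$r$ matrix. For normalized columns and outliers at distance $\tau$ from the inlier subspace, the answer is $k+\min\{r^2,(r^2n/\tau^2)^{1/3}\}$. Earlier methods first learn a compressed copy of the subspace, at a cost of order $r^2$. For constant $\tau$, our result shows that this cost can be avoided when $n\ll r^4$ and cannot be avoided when $n\gg r^4$. The upper bound is attained in polynomial time, with no assumption on the condition number. The lower bound holds for arbitrary linear measurements and unlimited adaptivity.

## I. INTRODUCTION

Consider an $n_1\times n$ data matrix
$$\mathbf M=\mathbf L+\mathbf C+\mathbf N,\tag{1}$$
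where $\mathbf L$ has rank at most $r$, $\mathbf C$ has at most $k$ nonzero columns (the outliers), and $\mathbf N$ is noise. We wish to find the column support $\mathcal I_{\mathbf C}$ of $\mathbf C$ from few scalar linear measurements of $\mathbf M$.

Li and Haupt [1]–[3] stressed that this task asks for neither $\mathbf L$ nor its column space. Their procedures nevertheless begin by learning that space inside a sketch with order $r$ rows, which takes order $r^2$ measurements. This leaves open whether locating the outliers is really cheaper than learning the sketched subspace.

### A. Overview of Our Contribution

We answer this question under the angular separation condition of [1], with normalized columns. Put
$$m_0=\min\Big\{r^2,\ \big(r^2n/\tau^2\big)^{1/3}\Big\}.\tag{2}$$
We prove that $k+m_0$ measurements are necessary and sufficient, up to logarithmic factors. For constant $\tau$ and few outliers, the cost is thus about $r$ when $n$ is close to $r$, about $r^{4/3}$ when $n=r^2$, and reaches $r^2$ only at $n=r^4$. For matrices of condition number $\kappa$, we also show that about $k+\kappa r$ measurements suffice, however large $n$ is.

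The exponent comes from a trade-off. With about $rt$ measurements one can compute a single test vector whose inner products with the inliers have total energy $n/t^2$. Finding the outliers against this background takes $n/(\tau t)^2$ further measurements. Most of our work goes into showing that every procedure must pay one of these two costs.

### B. Algorithm

Algorithm 1 defines a small sketch $\mathbf A$ of $\mathbf M$, but in general does not acquire it. It uses products with $\mathbf A$ to apply the ridge filter
$$\mathbf F=\lambda(\mathbf A\mathbf A^T+\lambda\mathbf I)^{-1}$$
to one random vector. Every measurement has the form $\mathbf x^T\mathbf M\mathbf y$.

---
**Algorithm 1** Outlier Sensing by Ridge Filtering

**Input:** $r,k,\mu,\tau,\lambda,\delta$

**Initialize:** $p=\lceil Cr\rceil$, $s=\lceil C\mu r\log 2r\rceil$, $D=\lceil C(k+r\lambda/\tau^2)\rceil$

**Repeat** the following trial $\lceil C\log(2n/\delta)\rceil$ times independently.

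**Step 1**
- Draw $\mathbf\Phi\in\mathbb R^{p\times n_1}$ and $\mathbf\Psi\in\mathbb R^{s\times p}$ with i.i.d. $\mathcal N(0,1/p)$ entries.
- Draw the columns of $\mathbf S\in\mathbb R^{n\times s}$ independently and uniformly from $\{\sqrt{n/s}\,\mathbf e_j\}$. Define $\mathbf A=\mathbf{\Phi MS\Psi}$.
- Draw $\mathbf g\sim\mathcal N(0,\mathbf I_p)$. Compute $\mathbf w=\widehat{\mathbf F}\mathbf g$ in the cheaper of two ways: by Lemma III.1 with $\Gamma=400n$, or by measuring all of $\mathbf A$ and taking $\widehat{\mathbf F}=\mathbf F$.

**Step 2**
- Draw a uniformly random map $h:[n]\to[D]$ and random signs $\epsilon_1,\dots,\epsilon_n$.
- Measure $y_i=\sum_{j:h(j)=i}\epsilon_j\mathbf w^T\mathbf{\Phi M}_j$ for $i\in[D]$.
- Flag column $j$ if $|y_{h(j)}|>\tau/500$.

**Output:** the set $\widehat{\mathcal I}$ of columns flagged in a majority of the trials.

---

### C. Comparison with Existing Works

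Table I lists the closest results. Both earlier methods apply Outlier Pursuit [4] to a sketch. The subspace recovery designs of Rahmani and Atia [5] likewise use order $\mu r^2$ observations or more, where $\mu$ is the incoherence parameter.

TABLE I. Guarantees for unit-norm columns, omitting constants and logarithms

| Method | Measurements | Noise allowed per column |
|---|---|---|
| ACOS [2], [3] | $\mu r^2+k$ | none |
| RACOS-N [1] | $\mu r^2+n$ | at most $\tau/(\kappa\sqrt{\mu rn})$ |
| Algorithm 1 | $m_0+k$ | $\tau^2/\sqrt n$ |
| Lower bound | $m_0+k$ | any positive level |

Unlike [1], we fix the relative scale of inliers and outliers and use many rounds of adaptivity. We also tolerate fewer outliers, by a factor $\log r$.

Several ingredients of the algorithm are known. Step 2 is CountSketch [6]. Scoring all columns through one linear system with a random right-hand side follows Spielman and Srivastava [7]. Our solver combines multi-level sketched preconditioning [8] with recursive Chebyshev iteration [9], with level sizes chosen to save measurements. Kong and Valiant [10] found a related gap between testing and learning in regression.

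Lower bounds for least singular values and linear systems are known for matrix-vector products [11], [12], but they do not cover general linear measurements. Kacham and Woodruff [13] bound the rounds needed for low-rank recovery from general measurements. Dorn et al. [14] handle adaptive exact queries by restricting a Wishart density to affine slices.

We also work on affine slices, using the Poincaré–Lelong and Jensen formulas [15] in a smoothed form. We use the Gaussian divergence computation of adaptive sensing [16], and a rescaling device familiar from span programs [17]. Lemma V.1 expresses the delocalization of a spike below the threshold of [18].

### D. Notation

We write $\mathbf M_j$ for the $j$th column of $\mathbf M$, $\|\cdot\|$ for the Euclidean or spectral norm, and $\mathbf P_W$ for the orthogonal projector onto $W$. The letters $c$ and $C$ denote small and large positive absolute constants, which may change between occurrences. A standard complex Gaussian $x$ has $\mathbb E|x|^2=1$.

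## II. MAIN RESULTS

### A. Structural Assumptions

Let $\mu\ge1$ and $0<\tau\le1$. We call $\mathbf M$ *admissible* if it has a decomposition (1) satisfying:

- **(d1)** $\operatorname{rank}\mathbf L\le r$, $|\mathcal I_{\mathbf C}|\le k$, and $\mathbf L_j=0$ for $j\in\mathcal I_{\mathbf C}$;
- **(d2)** $\|\mathbf L\|_F^2\le n$;
- **(d3)** the compact SVD $\mathbf L=\mathbf{U\Sigma V}^T$ has $\|\mathbf V^T\mathbf e_j\|^2\le\mu r/n$ for all $j$;
- **(d4)** for $j\in\mathcal I_{\mathbf C}$, $\|\mathbf C_j\|\le1$ and $\operatorname{dist}(\mathbf C_j,\mathcal L)\ge\tau$, where $\mathcal L$ is the column space of $\mathbf L$;
- **(n1)** $\|\mathbf N_j\|\le\eta$ for all $j$.

If $\mathbf L+\mathbf C$ has unit columns, then (d2) is automatic and (d4) is the angle condition of [1].

A *procedure with $m$ measurements* chooses real matrices $\mathbf Q_1,\dots,\mathbf Q_m$ and observes each $\operatorname{tr}(\mathbf Q_i^T\mathbf M)$ exactly. Each choice, and the output, may be any measurable function of the earlier answers and a random seed.

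### B. Recovery Guarantees

**Theorem II.1.** *Suppose that $\lambda>0$ and*
$$k\le\frac{cn}{\mu r\log 2r},\qquad \frac{Cn\eta^2}{\tau^2}\le\lambda\le\frac{c\tau^2n}{\mu r}.\tag{3}$$
*For every admissible $\mathbf M$, Algorithm 1 returns $\mathcal I_{\mathbf C}$ with probability at least $1-\delta$. It uses polynomially many arithmetic operations, and the number of measurements is at most*
$$C\Big(k+\frac{r\lambda}{\tau^2}+\min\Big\{r^2,\sqrt{\frac{rn}{\lambda}}\,\log^42r\Big\}\Big)\log\frac{2n}\delta .\tag{4}$$

**Corollary II.1.** *If $k$ satisfies (3), $n\ge\mu^{3/2}r/\tau$, and $\eta\le c\tau^2/\sqrt n$, then $C(k+m_0\log^42r)\log(2n/\delta)$ measurements suffice.*

Indeed, the hypotheses give $r\le m_0\le n/\mu$, so $\lambda=c\tau^2m_0/r$ satisfies (3). Substituting it in (4) gives the claim.

**Corollary II.2.** *Suppose that $k$ satisfies (3), $\mu r\le n$, $\eta\le c\tau^2/\sqrt n$, and the nonzero singular values of $\mathbf L$ lie in a known interval $[\sigma,\kappa\sigma]$. Then $C(k+\kappa r\log^2(2n/\tau))\log(2n/\delta)$ measurements suffice.*

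### C. Optimality

**Theorem II.2.** *Let $n_1\ge16r$, $n\ge Cr$, $1\le k\le n$, $\tau\le c$, $\mu\ge C(1+r^{-1}\log n)$, and $\eta>0$. Suppose a procedure with $m$ measurements returns $\mathcal I_{\mathbf C}$ with probability at least $2/3$ for every admissible $\mathbf M$. Then*
$$m\ge c\Big(\frac{k}{\log2k}+\frac{m_0}{\log^22r}\Big).$$

The second term already holds for a single outlier, and $\eta$ may be arbitrarily small. Theorem II.2 and Corollary II.1 match up to logarithmic factors wherever both apply.

## III. PROOF OF MAIN RESULTS

We derive the theorems from six lemmata. These and Corollary II.2 are proved in the appendix, which also states the standard facts (F1)–(F4).

### A. Proof of Theorem II.1

The first lemma bounds the cost of the filter in terms of the Frobenius norm alone.

**Lemma III.1.** *Let $0<\lambda\le\Gamma/p$. For $\mathbf A\in\mathbb R^{p\times p}$ there is a random linear operator $\widehat{\mathbf F}$ that can be applied to a vector using $C\sqrt{p\Gamma/\lambda}\,\log^4(4\Gamma/\lambda)$ adaptive measurements $\mathbf x^T\mathbf A\mathbf y$. If $\|\mathbf A\|_F^2\le\Gamma$, then with probability at least $0.99$,*
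$$\|\widehat{\mathbf F}\mathbf x-\mathbf F\mathbf x\|\le\tfrac12\|\mathbf F\mathbf x\|\quad\text{for all }\mathbf x.\tag{5}$$

**Lemma III.2.** *Under (3), one trial classifies any fixed column correctly with probability at least $3/4$.*

Lemma III.2, Hoeffding's inequality and a union bound over the columns give correctness. Step 2 costs $D$ measurements. Step 1 costs the smaller of $p^2$ and the bound of Lemma III.1. If $n/\lambda\ge r^3$ we use the former, and otherwise $\log(4\Gamma/\lambda)\le C\log2r$. This proves (4). ∎

### B. Proof of Theorem II.2

The term involving $k$ is handled separately.

**Lemma III.3.** *Under the hypotheses of Theorem II.2, $m\ge ck/\log2k$.*

Since $m\ge1$, we may assume that $r$ exceeds any given constant. After a constant number of repetitions, we may also assume that the error probability is at most $0.005$. We will show that
$$m\ge c\min\Big\{rt,\ \frac{n}{\tau^2t^2\log^2r}\Big\}\tag{6}$$
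for every integer $t\in[t_0,r/8]$, where $t_0$ is a large absolute constant. Choosing the integer in this range nearest to $(n/(r\tau^2))^{1/3}$ then proves the theorem.

*1) Construction:* Let $B=\lfloor r/(4t+4)\rfloor$. Let $\mathbf G=(\mathbf G_1,\dots,\mathbf G_B)$ consist of independent $t\times t$ standard complex Gaussian matrices, and put
$$\mathbf H_a=\begin{bmatrix}\mathbf G_a/\sqrt t&\mathbf e_1\\0&1/\sqrt t\end{bmatrix},\qquad a\in[B].$$
We regard $\mathbf H_a$ as a real operator on $\mathbb C^{t+1}=\mathbb R^{2t+2}$.

Next, fix $\alpha=c/\log r$. The *padding values* are the numbers $(1+\alpha)^{-i}$, $i\ge0$, that lie in $[r^{-2},1]$. There are $K\asymp\alpha^{-1}\log r$ of them. Let $\mathbf H_0$ be diagonal, with each padding value repeated $q=\lfloor r/(2K)\rfloor$ times. Since $q\asymp\alpha r/\log r$, a sufficiently small constant in $\alpha$ ensures
$$q\ge cr/\log^2r,\qquad 3\alpha\le c_*\sqrt{q/(16r)},\tag{7}$$
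where $c_*$ is the constant of Lemma V.1.

Put $\mathbf H=\mathbf H_0\oplus\dots\oplus\mathbf H_B$, of real dimension $d\le r$. Let $\mathbf u_a\in\mathbb R^d$ be the vector $\mathbf e_{t+1}$ of block $a$. Draw the following independently:

- $\mathbf\Phi\in\mathbb R^{16r\times d}$ with i.i.d. $\mathcal N(0,1/(16r))$ entries;
- $\mathbf X\in\mathbb R^{d\times n}$ with i.i.d. $\mathcal N(0,1)$ entries;
- uniform indices $b\in[B]$ and $J\in[n]$.

Define
$$\mathbf M=\mathbf\Phi\Big(\frac{\mathbf{HX}}{100\sqrt r}+100\tau\,\mathbf u_b\mathbf e_J^T\Big),\tag{8}$$
adding zero rows if $n_1>16r$. Let $\mathbb P_1$ be the law of the experiment in which the procedure is run on (8).

Under $\mathbb P_1$ the matrix $\mathbf H$ is invertible, so column $J$ lies in the span of the others. It becomes an outlier when $\mathbf G_b$ is singular. To move toward that case, define for $\varepsilon>0$
$$\pi_\varepsilon(\mathbf G_b)=\frac{\varepsilon^2\|\operatorname{adj}\mathbf G_b\|_F^2}{t\,(|\det\mathbf G_b|^2+\varepsilon^2)^2},\qquad d\mathbb P_2=\pi_\varepsilon(\mathbf G_b)\,d\mathbb P_1 .$$

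**Lemma III.4.** *The measure $\mathbb P_2$ has total mass at most one. For sufficiently small $\varepsilon$, outside a set of $\mathbb P_2$-mass at most $0.01$, the matrix (8) is admissible with $\mathcal I_{\mathbf C}=\{J\}$.*

*2) What the procedure learns:* Given the seed and $(\mathbf\Phi,\mathbf X,b,J)$, each measurement is a known constant plus the real part of a complex linear functional of $\mathbf G$. Let $\mathcal F$ be the $\sigma$-field generated by these data and the full complex values of the functionals. Let $W\subset\mathbb C^{Bt^2}$ be the complex span of the vectors representing the functionals.

By (F4), under $\mathbb P_1$ and given $\mathcal F$,
$$\mathbf G=\overline{\mathbf G}+\mathbf G^\perp,$$
where $\overline{\mathbf G}=\mathbf P_W\mathbf G$ is known and $\mathbf G^\perp$ is standard Gaussian on $W^\perp$. Let $\mathbf\Pi_b$ project onto block $b$, and set $\mathcal E_b=\operatorname{tr}(\mathbf\Pi_b\mathbf P_W)$. This is the share of the measurements spent on that block. Put $\delta_0=e^{-22}/3$.

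**Lemma III.5.** *If (6) fails for a sufficiently small $c$, then*
$$\mathbb P_1\big(\widehat{\mathcal I}\ne\{J\},\ \mathcal E_b\le\delta_0t^2/10\big)\ge0.7 .$$

Let $x_1,\dots,x_t$ be the squared singular values of $\mathbf G_b$, and define
$$\Xi=\sum_i\big(x_i/t-1-\log(x_i/t)\big)\ge0.$$
The last lemma says that a block that has received few measurements might still be singular.

**Lemma III.6.** *We have $\mathbb E_1\Xi\le2t$. If $\varepsilon^{2/t}\le\delta_0t$, then $\mathbb E_1[\pi_\varepsilon(\mathbf G_b)\mid\mathcal F]\ge1/24$ on the event*
$$\|\overline{\mathbf G}_b\|_F^2\le\delta_0t^2,\qquad\mathbb E_1[\Xi\mid\mathcal F]\le20t.\tag{9}$$

*3) Conclusion:* Suppose that (6) fails. Orthonormalize the measurements of $\mathbf G$ in order. Then $\overline{\mathbf G}_b$ is the final value of a martingale with predictable quadratic variation $\mathcal E_b$. Stopping just before this variation exceeds $\delta_0t^2/10$ and applying Markov's inequality gives
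$$\mathbb P_1\big(\|\overline{\mathbf G}_b\|_F^2>\delta_0t^2,\ \mathcal E_b\le\delta_0t^2/10\big)\le0.1 .$$
The second condition in (9) fails with probability at most $0.1$. By Lemma III.5, the event that (9) holds and $\widehat{\mathcal I}\ne\{J\}$ has $\mathbb P_1$-probability at least $1/2$. This event belongs to $\mathcal F$, so Lemma III.6 gives
$$\mathbb P_2(\widehat{\mathcal I}\ne\{J\})\ge1/48 .$$

Under $\mathbb P_2$ the seed is still independent of the instance. Lemma III.4 and the assumed error probability therefore bound the same quantity by $0.01+0.005<1/48$. This contradiction proves (6). ∎

## IV. DISCUSSION

For well-separated outliers, the cost $r^2$ of the two-step methods is intrinsic only when the matrix has about $r^4$ columns or more. Below that size it is cheaper to suppress the inliers approximately and let sparse recovery handle what remains.

We have not optimized the logarithms or the noise tolerance, and we do not prove that the dependence on $\kappa$ in Corollary II.2 is optimal. Theorem II.2 requires the procedure to tolerate some positive noise level. Algorithm 1 uses many rounds, and the best cost for a prescribed number of rounds remains to be determined.

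## V. APPENDIX

### A. Standard Facts

**(F1)** [19] For $q\le p$, the singular values of a real $p\times q$ standard Gaussian matrix lie within $\sqrt q+u$ of $\sqrt p$ with probability at least $1-2e^{-u^2/2}$.

**(F2)** Let $\mathbf S$ have $q$ columns and i.i.d. $\mathcal N(0,1/q)$ entries, and let $\nu\ge C\|\mathbf A\|_F^2/q$. With probability at least $1-Ce^{-cq}$, we have $\|\mathbf{AS}\|_F^2\le2\|\mathbf A\|_F^2$ and
$$\tfrac12(\mathbf{AA}^T+\nu\mathbf I)\preceq\mathbf{ASS}^T\mathbf A^T+\nu\mathbf I\preceq\tfrac32(\mathbf{AA}^T+\nu\mathbf I).$$
The first assertion is a chi-square bound. The second is the stable-rank matrix product bound [20] applied to $(\mathbf{AA}^T+\nu\mathbf I)^{-1/2}\mathbf A$.

**(F3)** [9] Suppose $\mathbf R\succ0$ and $a\mathbf R\preceq\mathbf P\preceq a'\mathbf R$ with $a>0$, and let $0<\varepsilon\le1/2$. There is a polynomial $u$ of degree $O(\sqrt{a'/a}\,\log(1/\varepsilon))$, depending only on $a,a',\varepsilon$, such that
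$$(1-\varepsilon)\mathbf R\preceq u(\mathbf{PR}^{-1})\mathbf P\preceq(1+\varepsilon)\mathbf R.$$

**(F4)** Adaptive linear measurements of a real or complex standard Gaussian vector $\mathbf x$ may be orthonormalized in order, after which the answers are independent standard Gaussians. Given the transcript, $\mathbf x-\mathbf P_W\mathbf x$ is standard Gaussian on $W^\perp$, where $W$ is the span of the measurements. In the real case, the chain rule shows that the Kullback–Leibler divergence from the transcript for $\mathbf x$ to that for $\mathbf x+\mathbf v$ is $\frac12\mathbb E\|\mathbf P_W\mathbf v\|^2$. The expectation is taken under input $\mathbf x$; compare [16].

### B. Proof of Lemma III.1

Put $\varepsilon=\lambda/(4\Gamma)\le1/(4p)$, $\ell=\log(1/\varepsilon)$, and $\rho=C_1\ell^2$. Let $p_{-1}=p$ and $p_i=\lceil p\rho^{-i}\rceil$ for $i\ge0$. Let $h$ be the last index with $p\rho^{-h}\ge C_0$, or zero if there is none. Here $C_0$ and $C_1$ are large constants.

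Starting from $\mathbf A_0=\mathbf A$ and $\lambda_0=\lambda$, define for $1\le i\le h$
$$\mathbf A_i=(\mathbf A_{i-1}\mathbf S_i)^T\in\mathbb R^{p_i\times p_{i-1}},\qquad\lambda_i=C2^i\Gamma/p_i,$$
where the $\mathbf S_i$ are independent sketches as in (F2) with $p_i$ columns. Each coordinate of a product with $\mathbf A_i$ or $\mathbf A_i^T$ is one measurement of $\mathbf A$. For large $C_0$, the conclusions of (F2) hold at all levels with probability at least $0.99$. In particular $\|\mathbf A_i\|_F^2\le2^i\Gamma$.

Let $\mathbf R_i=(\mathbf A_i\mathbf A_i^T+\lambda_i\mathbf I)^{-1}$. We construct operators $\widehat{\mathbf R}_i$ lying between $(1-\varepsilon)\mathbf R_i$ and $(1+\varepsilon)\mathbf R_i$. At the last level, measure all of $\mathbf A_h$ once, at cost $p_hp_{h-1}\le C\rho p$, and set $\widehat{\mathbf R}_h=\mathbf R_h$.

For $i<h$, the Woodbury identity gives
$$\mathbf P_i:=(\mathbf A_{i+1}^T\mathbf A_{i+1}+\lambda_{i+1}\mathbf I)^{-1}=\lambda_{i+1}^{-1}(\mathbf I-\mathbf A_{i+1}^T\mathbf R_{i+1}\mathbf A_{i+1}).$$
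Define $\widehat{\mathbf P}_i$ by substituting $\widehat{\mathbf R}_{i+1}$ on the right. Then $\|\widehat{\mathbf P}_i-\mathbf P_i\|\le\varepsilon/\lambda_{i+1}$, while $\mathbf P_i\succeq\mathbf I/(2p\lambda_{i+1})$. Hence $\frac12\mathbf P_i\preceq\widehat{\mathbf P}_i\preceq\frac32\mathbf P_i$, and (F2) yields
$$\frac{\lambda_i}{3\lambda_{i+1}}\mathbf R_i\preceq\widehat{\mathbf P}_i\preceq3\mathbf R_i .$$
Now (F3) provides $\widehat{\mathbf R}_i$.

The cost $T_i$ of applying $\widehat{\mathbf R}_i$ satisfies $T_h=0$ and
$$T_i\le C\ell\sqrt{\lambda_{i+1}/\lambda_i}\,(p_{i-1}+T_{i+1}).$$
For $i\ge1$ we have $\lambda_{i+1}/\lambda_i\le4\rho$. Thus, for large $C_1$,
$$T_1\le2p\rho\sum_{i\ge1}(C\ell/\sqrt\rho)^i\le2p\rho .$$
Since $\lambda_1\le C\rho\Gamma/p$, it follows that $T_0\le C\ell^4\sqrt{p\Gamma/\lambda}$. This bound also covers the cost of measuring $\mathbf A_h$.

Finally, set $\widehat{\mathbf F}=\lambda\widehat{\mathbf R}_0$. As $\|\mathbf F\|\le1$,
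$$\|(\widehat{\mathbf F}-\mathbf F)\mathbf x\|\le\varepsilon\|\mathbf F^{1/2}\mathbf x\|\le\varepsilon\sqrt{1+\Gamma/\lambda}\,\|\mathbf{Fx}\|\le\tfrac12\|\mathbf{Fx}\|.\qquad∎$$

### C. Proof of Lemma III.2 and Corollary II.2

Fix $j$, and write $\mathbf A_L=\mathbf{\Phi LS\Psi}$ and $\mathbf A_N=\mathbf{\Phi NS\Psi}$. With probability at least $0.93$, all of the following hold:

- **(a1)** No outlier is sampled, so $\mathbf A=\mathbf A_L+\mathbf A_N$.
- **(a2)** The singular values of $\mathbf V^T\mathbf{S\Psi}$ lie in $[1/2,2]$.
- **(a3)** $\|\mathbf A_L\|_F\le10\sqrt n$, and $\|\mathbf A_N\|_F,\|\mathbf{\Phi N}\|_F\le10\sqrt n\,\eta$.
- **(a4)** On the span of $\mathcal L$, $\mathbf C_j$ and $\mathbf N_j$, the map $\mathbf\Phi$ changes norms by factors in $[1/2,3/2]$.
- **(a5)** Inequality (5) holds.

Here (a1) follows from $ks/n\le0.01$, and (a2) from (d3), the matrix Chernoff bound [21] and (F1). Property (a3) is Markov's inequality, and (a4) is (F1). Given (a1) and (a3), we have $\|\mathbf A\|_F^2\le400n$, so Lemma III.1 gives (a5).

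Condition on these events. By (3), $10\sqrt n\,\eta\le c\tau\sqrt\lambda$ and $\eta\le c\tau$.

*Inliers.* Since $\|\mathbf{FA}\|\le\sqrt\lambda/2$, we have $\|\mathbf{FA}_L\|\le\sqrt\lambda$. Also $\mathbf{\Phi L}=\mathbf A_L(\mathbf V^T\mathbf{S\Psi})^\dagger\mathbf V^T$. Therefore
$$\|\mathbf{F\Phi}(\mathbf L+\mathbf N)\|_F\le3\sqrt{r\lambda},\tag{10}$$
and if $j$ is an inlier,
$$\|\mathbf{F\Phi M}_j\|\le2\sqrt{\lambda\mu r/n}+\tfrac32\eta\le10^{-4}\tau .$$

*Outliers.* If $j$ is an outlier, let $\mathbf x=\mathbf{\Phi C}_j$. Then $\mathbf x=\mathbf{Fx}+\mathbf{Ay}$, where $\mathbf y=\mathbf A^T(\mathbf{AA}^T+\lambda\mathbf I)^{-1}\mathbf x$ has norm at most $1/\sqrt\lambda$. Since $\mathbf A_L\mathbf y\in\mathbf\Phi\mathcal L$,
$$\tau/2\le\operatorname{dist}(\mathbf x,\mathbf\Phi\mathcal L)\le\|\mathbf{Fx}\|+\|\mathbf A_N\|/\sqrt\lambda .$$
It follows that $\|\mathbf{F\Phi M}_j\|\ge\tau/4$.

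*The test.* The score $\mathbf w^T\mathbf{\Phi M}_j$ is a centered Gaussian with standard deviation $\|\widehat{\mathbf F}\mathbf{\Phi M}_j\|$, because $\widehat{\mathbf F}$ is symmetric and independent of $\mathbf g$. By (5), with probability at least $0.98$ its magnitude is below $0.001\tau$ for an inlier and above $0.003\tau$ for an outlier.

Another outlier shares the bucket of $j$ with probability at most $k/D$. By (5) and (10), the other inliers in that bucket contribute a term of second moment at most $21r\lambda/D$. Hence the interference is at most $0.001\tau$ with probability at least $0.98$. The total failure probability is below $1/4$. ∎

For Corollary II.2, take $\lambda=c\tau^2$ and $\varepsilon$ as in Appendix V-B. We may assume $\kappa\sigma\le\sqrt n$. By (a1)–(a4), every singular value of $\mathbf A$ is within $\sqrt\lambda/2$ of $\{0\}\cup[\sigma/4,3\kappa\sigma]$.

If $\sigma\le4\sqrt\lambda$, then $\mathbf{AA}^T+\lambda\mathbf I$ has spectrum in $[\lambda,C\kappa^2\lambda]$, and (F3) applies with $\mathbf P=\mathbf I$.

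Otherwise the spectrum lies in $[\lambda,2\lambda]\cup I$, where $I=[\sigma^2/64,16\kappa^2\sigma^2]$. Put $a=\lceil\log_2(1/\varepsilon)\rceil$. A scaled Chebyshev polynomial $T$ of degree $O(\kappa a\log(8n/\lambda))$ satisfies $T(0)=1$, $|T|\le1$ on $[0,\max I]$, and $|T|\le\varepsilon(8n/\lambda)^{-a}$ on $I$. Define $u$ by
$$1-yu(y)=(1-y/(2\lambda))^aT(y).$$
Then $|1-yu(y)|\le\varepsilon$ on the spectrum, so $\widehat{\mathbf F}=\lambda u(\mathbf{AA}^T+\lambda\mathbf I)$ satisfies (5). In either case each unit of degree costs $2p$ measurements. ∎

### D. Proof of Lemma III.3

We may assume $k\ge10$. Let $\boldsymbol\xi\sim\mathcal N(0,\mathbf I_k)$ and $a=C\sqrt{\log k}$. In a reference experiment, column $j\le k$ is $\frac12(1+\xi_j/a)\mathbf e_1$, and the other columns are zero. In experiment $J$, for uniform $J\in[k]$, we set $\xi_J=-a$. With probability at least $0.99$, the latter matrix is admissible with $\mathbf L=0$ and outlier set $[k]\setminus\{J\}$.

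By (F4), the posterior of $\xi_J$ in the reference experiment is $\mathcal N(\bar\xi_J,1-v_J)$, where $\mathbb E\bar\xi_J^2=\mathbb Ev_J\le m/k$. On transcripts with $v_J<1$, the likelihood ratio of experiment $J$ to the reference is the ratio of this posterior density to the prior density at $-a$. It is at least $0.9$ when $\bar\xi_J^2,v_J\le c/a^2$.

If $m$ is a sufficiently small multiple of $k/a^2$, these inequalities hold with reference probability at least $0.9$. The reference output equals $[k]\setminus\{J\}$ with probability at most $0.1$. The procedure therefore errs on an admissible input with probability at least $0.9\cdot0.8-0.01>1/3$. ∎

### E. Proof of Lemma III.4

Write $f=\det\mathbf G_b$ and $\varphi=\log(|f|^2+\varepsilon^2)$. Let $g_i$ be the entries of $\mathbf G_b$, and $\Delta=\sum_i\partial_i\bar\partial_i$. Differentiation gives
$$\partial_i\bar\partial_j\varphi=\frac{\varepsilon^2\,\partial_if\,\overline{\partial_jf}}{(|f|^2+\varepsilon^2)^2},\qquad\sum_ig_i\partial_i\varphi=\frac{t|f|^2}{|f|^2+\varepsilon^2}\in[0,t].\tag{11}$$
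Thus $\pi_\varepsilon=\Delta\varphi/t$. Gaussian integration by parts, $\mathbb E[\bar\partial_iu]=\mathbb E[g_iu]$, now yields $\mathbb E_1\pi_\varepsilon\le1$ and
$$\mathbb E_1\big[\|\mathbf G_b\|_F^2\,\pi_\varepsilon\big]=\frac1t\,\mathbb E_1\Big[(\|\mathbf G_b\|_F^2-1)\sum_ig_i\partial_i\varphi\Big]\le t^2.\tag{12}$$

Let $\mathbf H^\circ$ result from $\mathbf H$ by setting the least singular value of $\mathbf G_b$ to zero, and let $\mathbf M^\circ$ be (8) with $\mathbf H^\circ$ in place of $\mathbf H$. Let $\mathbf C$ consist of column $J$ of $\mathbf M^\circ$, let $\mathbf L$ consist of the other columns, and put $\mathbf N=\mathbf M-\mathbf M^\circ$. Then (d1) holds. We check the other conditions under $\mathbb P_2$.

*Noise.* We have $\mathbb P_2(|f|\ge\varepsilon^{1/4})\le\varepsilon\,\mathbb E_1\|\operatorname{adj}\mathbf G_b\|_F^2\to0$, and $\sigma_{\min}(\mathbf G_b)\le|f|^{1/t}$. So the mass on which (n1) fails tends to zero with $\varepsilon$.

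*Scale.* By (12), $\int\|\mathbf H^\circ\|_F^2\,d\mathbb P_2\le2r$. By Markov's inequality, outside mass $0.001$ we have both (d2) and $\|\mathbf{\Phi H}^\circ\mathbf X_J\|/(100\sqrt r)\le1/2$.

*Incoherence.* The row space of $\mathbf L$ lies in that of $\mathbf X$ with column $J$ set to zero. By (F1) and chi-square tails, outside mass $0.001$ all leverage scores of the latter matrix are at most $C(r+\log n)/n$. This gives (d3).

*Separation.* The weight $\pi_\varepsilon$ is unitarily invariant, so the least left singular vector $\mathbf w$ of $\mathbf G_b$ is uniform on the complex sphere, up to phase. Hence $t|w_1|^2\ge0.001$ outside mass $0.001$. The vector $(\mathbf w,-\sqrt t\,w_1)$ is orthogonal to the range of $\mathbf H_b^\circ$, so
$$\operatorname{dist}(\mathbf u_b,\operatorname{range}\mathbf H^\circ)\ge\frac{\sqrt t\,|w_1|}{\sqrt{1+t|w_1|^2}}\ge0.03 .$$
By (F1), the singular values of $\mathbf\Phi$ lie in $[1/2,3/2]$ outside mass $2e^{-r/2}$. Then $\operatorname{dist}(\mathbf C_J,\mathcal L)\ge\tau$ and $\|\mathbf C_J\|\le\frac12+150\tau\le1$, which is (d4). ∎

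### F. Proof of Lemma III.5

We first show that a procedure cannot concentrate its measurements on one direction whose variance is close to that of many others.

**Lemma V.1.** *There is $c_*>0$ with the following property. Let $1\le q<p$, and let $\mathbf Y=[\mathbf y_0,\dots,\mathbf y_q]$ have independent columns, with $\mathbf y_0\sim\mathcal N(0,\sigma^2\mathbf I_p)$ and the others $\mathcal N(0,s^2\mathbf I_p)$. Suppose*
$$0\le\beta:=s^2/\sigma^2-1\le c_*\sqrt{q/p}.$$
*Let $\mathbf E(\mathbf Y)\succeq0$ have trace at most $m$ and satisfy $\mathbf E(\mathbf{YR})=\mathbf R^T\mathbf E(\mathbf Y)\mathbf R$ for all orthogonal $\mathbf R$. Then $\mathbb E\,\mathbf E(\mathbf Y)_{00}\le4m/q$.*

*Proof.* Let $\mathbf R$ be an independent Haar orthogonal matrix. Put $\mathbf Y'=\mathbf{YR}^T$ and $\boldsymbol\theta=\mathbf{Re}_0$, so that $\mathbf E(\mathbf Y)_{00}=\boldsymbol\theta^T\mathbf E(\mathbf Y')\boldsymbol\theta$. Given $\mathbf Y'$, the density of $\boldsymbol\theta$ on the sphere is proportional to $\exp(\boldsymbol\theta^T\mathbf K\boldsymbol\theta)$, where
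$$\mathbf K=-\tfrac\beta2\big(\mathbf Y'^T\mathbf Y'/s^2-p\mathbf I\big).$$
By (F1), $\|\mathbf K\|\le C\beta(\sqrt{pq}+\beta p)\le(q+1)/8$ except with probability $2e^{-q}$.

Write $\langle\cdot\rangle$ for expectation given $\mathbf Y'$, and work in an eigenbasis of $\mathbf K$ with eigenvalues $k_i$. By sign symmetry, $\langle\boldsymbol{\theta\theta}^T\rangle$ is diagonal. Integrating $\theta_i\theta_j$ by parts along rotations of the $(i,j)$ plane gives
$$\langle\theta_i^2-\theta_j^2\rangle=2(k_i-k_j)\langle\theta_i^2\theta_j^2\rangle .$$
Summing over $j$ yields $(q+1)\langle\theta_i^2\rangle-1\le4\|\mathbf K\|\langle\theta_i^2\rangle$. Outside the exceptional event, therefore, $\langle\boldsymbol{\theta\theta}^T\rangle\preceq2\mathbf I/(q+1)$. The expectation is at most $2m/(q+1)+2me^{-q}\le4m/q$. ∎

Let $\mathbb P_0$ be the experiment in which the second term of (8) is omitted. Under $\mathbb P_0$, the indices $b$ and $J$ are independent of everything else. Under $\mathbb P_1$,
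$$\mathbf M=\frac{\mathbf{\Phi H}(\mathbf X+\mathbf z_b\mathbf e_J^T)}{100\sqrt r},\qquad\mathbf z_a:=10^4\tau\sqrt r\,\mathbf H^{-1}\mathbf u_a .$$

We will show that this shift is invisible even if most of $\mathbf X$ is revealed. Revealing most of $\mathbf X$ is what lets us control $\mathcal E_b$.

*1) The unrevealed subspace:* Call a right singular vector of a block $\mathbf H_a$, $a\ge1$, *low* if its singular value is below $t^{-1/2}$. Write $\mathbf z_a=\mathbf z_a'+\mathbf z_a''$, where $\mathbf z_a'$ is the projection on the low vectors. Then $\|\mathbf z_a''\|^2\le C\tau^2rt$.

Let $T_a$ be the real span of $\mathbf z_a''$ and the low vectors of block $a$. Let $T$ be the sum of all the $T_a$ and the space of $\mathbf H_0$. We use the orthonormal basis of $T$ formed by the padding coordinates, the low vectors and the normalized nonzero $\mathbf z_a''$.

Deleting $j=\lceil\sqrt t\,\rceil$ columns of $\mathbf G_a$ leaves a matrix whose inverse Gram matrix has expected trace $(t-j)/j$. By interlacing, $\mathbf G_a$ has on average at most $j+t/j$ singular values below one. Interlacing again gives
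$$\mathbb E\dim T_a\le C\sqrt t.\tag{13}$$

Call block $a$ *good* if $\|\mathbf G_a^{-1}\mathbf e_1\|^2\le100$ and $\|\mathbf G_a^{-1}\|_F^2\le100t^2$. The reciprocal squared norm of each column of $\mathbf G_a^{-1}$ is exponential with mean one. Thus a block is good with probability at least $0.98$. Since
$$\mathbf H_a^{-1}=\begin{bmatrix}\sqrt t\,\mathbf G_a^{-1}&-t\,\mathbf G_a^{-1}\mathbf e_1\\0&\sqrt t\end{bmatrix},$$
a good block has $\|\mathbf z_a\|^2\le C\tau^2rt^2$ and $\sigma_{\min}(\mathbf H_a)\ge t^{-2}$.

*2) The shift is invisible:* Let $\mathcal D$ consist of the seed, $\mathbf\Phi$, $\mathbf G$, $\mathbf P_{T^\perp}\mathbf X$, $b$, $J$, and the real answers received by the procedure.

Let $\mathbf Y$ be the matrix of $\mathbf{\Phi H}|_T$ in the chosen basis, and let $\mathbf X_T$ hold the corresponding coordinates of $\mathbf X$. Given the parts of $\mathcal D$ other than the answers, the procedure measures the standard Gaussian matrix $\mathbf X_T$ along the matrices $\mathbf Y^T\mathbf Q_i$. Let $\{\widetilde{\mathbf Q}_i\}$ be an orthonormal basis of their span, and put
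$$\mathbf E=\sum_i\widetilde{\mathbf Q}_i\widetilde{\mathbf Q}_i^T,\qquad\operatorname{tr}\mathbf E\le m .$$
Since $\mathbf z_b\in T$, (F4) applies. Averaged over $J$, the conditional divergence from $\mathbb P_0$ to $\mathbb P_1$ is the conditional $\mathbb P_0$-expectation of $\mathbf z_b^T\mathbf E\mathbf z_b/(2n)$.

Condition on $\mathbf G$ and work under $\mathbb P_0$. The padding and low columns of $\mathbf Y$ are independent isotropic Gaussians, with scales proportional to their singular values. They are independent of the other columns of $\mathbf Y$ and of $\mathbf{\Phi H}\mathbf P_{T^\perp}\mathbf X$.

If an orthogonal matrix $\mathbf R$ acts on these columns, the substitution $(\mathbf Y,\mathbf X_T)\mapsto(\mathbf{YR},\mathbf R^T\mathbf X_T)$ preserves $\mathbf M$ and sends $\mathbf E$ to $\mathbf R^T\mathbf{ER}$. Taking $\mathbf R$ to be a sign change shows that off-diagonal entries of $\mathbf E$ between low vectors have mean zero.

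Now consider a low vector of a good block, with singular value $\sigma$. There is a padding value $s\in[\sigma,(1+\alpha)\sigma]$. Take its $q$ columns together with the column of the low vector. Apply Lemma V.1 to the conditional mean, given these $q+1$ columns, of the corresponding principal submatrix of $\mathbf E$. The hypothesis holds by (7). The diagonal entry of the low vector therefore has mean at most $4m/q$.

The vectors $\mathbf z_a''$ are mutually orthogonal, so their contribution is bounded by averaging over $b$. Altogether,
$$\begin{aligned}\frac1{2n}\mathbb E_0\big[\mathbf z_b^T\mathbf E\mathbf z_b\,\mathbf 1\{b\text{ good}\}\big]&\le\frac{C\tau^2r}{n}\Big(\frac{mt^2}{q}+\frac{mt}{B}\Big)\\&\le\frac{Cm\tau^2t^2\log^2r}{n}.\end{aligned}$$
If (6) fails with $c$ small, Pinsker's inequality and the $0.02$ probability of a bad block give
$$\operatorname{TV}\big(\operatorname{Law}_{\mathbb P_0}\mathcal D,\ \operatorname{Law}_{\mathbb P_1}\mathcal D\big)\le0.1.\tag{14}$$

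*3) Block $b$ receives few measurements:* The functional of $\mathbf G$ induced by $\mathbf Q_i$ is represented on block $a$ by $\mathbf Z_{ia}(\mathbf X^{(a)})^*$. Here $\mathbf X^{(a)}\in\mathbb C^{t\times n}$ comprises the first $t$ complex rows of block $a$ of $\mathbf X$, and $\mathbf Z_{ia}$ depends only on $\mathbf Q_i$ and $\mathbf\Phi$.

Let $U_a$ be the complex span of the matrices $\mathbf{xv}^*$, where $\mathbf x\in\mathbb C^t$ and $\mathbf v$ consists of the first $t$ complex coordinates of a vector in $T_a$. Then $\dim U_a\le t\dim T_a$. Put $U=\bigoplus_aU_a$.

For fixed $\mathbf Q_i$, changing $\mathbf X_T$ changes the representing vector only by an element of $U$. Consequently $W+U$ is a function of $\mathcal D$, the same function in both experiments. So is
$$\widetilde{\mathcal E}_b=\operatorname{tr}(\mathbf\Pi_b\mathbf P_{W+U})\ge\mathcal E_b .$$
Under $\mathbb P_0$, averaging over $b$ and using (13) gives
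$$\mathbb E_0\widetilde{\mathcal E}_b\le m/B+Ct^{3/2}\le\delta_0t^2/100,$$
provided $t_0$ is large and $m\le crt$.

Thus $\mathbb P_0(\widetilde{\mathcal E}_b>\delta_0t^2/10)\le0.1$. Also $\mathbb P_0(\widehat{\mathcal I}=\{J\})\le1/n\le0.1$. Both events are determined by $\mathcal D$, so (14) proves the lemma. ∎

### G. Proof of Lemma III.6

The variable $|\det\mathbf G_b|^2$ is a product of independent Gamma variables of shapes $1,\dots,t$. The one of shape $j$ has expected logarithm at least $\log j-1$. Hence
$$\mathbb E_1\Xi=t\log t-\mathbb E_1\log|\det\mathbf G_b|^2\le t\log t-\log t!+t\le2t .$$

Condition on $\mathcal F$ and assume (9). Regard $\varphi$ as a function of all of $\mathbf G$, and define
$$\psi(\zeta)=\mathbb E\,\varphi(\overline{\mathbf G}+\zeta\mathbf G^\perp),\qquad\zeta\in\mathbb C .$$
By (11), the complex Hessian of $\varphi$ is positive semidefinite, so $\psi$ is subharmonic. It is also radial, and hence convex in $\log|\zeta|$.

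Let $\Delta_\perp\varphi$ be the trace of the complex Hessian on $W^\perp$. Positivity gives $\Delta\varphi\ge\Delta_\perp\varphi$. Gaussian integration by parts on $W^\perp$ and convexity then give, for $0<s<1$,
$$t\,\mathbb E[\pi_\varepsilon\mid\mathcal F]\ge\mathbb E[\Delta_\perp\varphi\mid\mathcal F]=\frac{\psi'(1)}2\ge\frac{\psi(1)-\psi(s)}{2\log(1/s)}.\tag{15}$$

Since $\varphi\ge\log|\det\mathbf G_b|^2\ge t\log t-t-\Xi$, condition (9) implies $\psi(1)\ge t\log t-21t$.

In the other direction, the arithmetic–geometric mean inequality gives
$$\varphi\le t\log\big(\|\mathbf G_b\|_F^2/t+\varepsilon^{2/t}\big).$$
Take $s^2=\delta_0$. By (9), $\mathbb E\|\overline{\mathbf G}_b+s\mathbf G_b^\perp\|_F^2\le2\delta_0t^2$. Jensen's inequality yields
$$\psi(s)\le t\log(3\delta_0t)=t\log t-22t .$$
As $\log(1/s)<12$, the right side of (15) is at least $t/24$. ∎
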